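# The Exact Price of Monotone Parameter Estimation for Nonlinearly Parameterized Regressions under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators based on dynamic regressor extension and mixing make each parameter error decrease monotonically when the data are exact. We determine the cost of this property for a regression $y=\Omega(t)\Theta(\theta)$ observed in white noise of known intensity, with $\theta$ in a known box and a regressor that may be generated by feedback. Whenever a consistent estimator exists, there is a convergent one that is elementwise monotone for all time, with any prescribed probability below one. Suppose further that $\Theta$ is smooth and that the averaged Gram matrix has a limit, possibly singular, which identifies $\theta$ with Cramér–Rao matrix $\Sigma$. Then the optimal integral square error of continuous elementwise monotone estimators is asymptotically $2\operatorname{tr}\Sigma\,\ln T\ln\ln T$, against $\operatorname{tr}\Sigma\,\ln T$ for least squares. Allowing jumps lowers it to $8\operatorname{tr}\Sigma\,\ln T\ln\ln T/\ln\ln\ln T$. If only the error norm must decrease, the trace is replaced by the smallest eigenvalue. Elementwise monotonicity also doubles the constant in the law of the iterated logarithm. The lower bounds hold for every estimator, almost surely, for almost every $\theta$.

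## 1 Introduction

Models of physical plants often lead to regressions in which a few physical parameters $\theta$ enter through a longer vector $\Theta(\theta)$. Dynamic regressor extension and mixing (DREM) [2] is valued largely for one transient property: every component of the estimation error decreases in absolute value. For nonlinear parameterizations, a non-increasing error norm is obtained in [3]. Glushchenko and Lastochkin [1] obtain elementwise monotonicity under finite excitation for a class of polynomial mappings; see also [4].

These monotonicity results assume exact measurements. Noise raises three problems.

- **P1.** Can monotonicity be kept at all, and under what excitation?
- **P2.** How much accuracy must be given up for it?
- **P3.** Is elementwise monotonicity more expensive than monotonicity of the norm?

We solve them for white noise of known intensity and a known parameter box. Theorem 2 settles **P1**: monotonicity with high probability needs no more excitation than consistency. Theorems 3 and 4 settle **P2** and **P3** under the quasi-stationarity and identifiability conditions of Assumption 1. With $\Sigma$ the Cramér–Rao matrix of the physical parameters, the optimal growth of $\frac1{\ln T}\int_0^T\|\hat\theta-\theta\|^2dt$ is as follows.

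| Monotone quantity | Continuous estimate | Jumps allowed |
|---|---|---|
| each error component | $2\operatorname{tr}\Sigma\cdot\ln\ln T$ | $8\operatorname{tr}\Sigma\cdot\dfrac{\ln\ln T}{\ln\ln\ln T}$ |
| error norm | $2\lambda_{\min}(\Sigma)\cdot\ln\ln T$ | $8\lambda_{\min}(\Sigma)\cdot\dfrac{\ln\ln T}{\ln\ln\ln T}$ |

Least squares, which is not monotone, gives $\operatorname{tr}\Sigma$. The lower bounds hold for almost every $\theta$ and restrict neither the memory nor the structure of the estimator. Explicit laws attain or come arbitrarily close to each constant for every $\theta$.

The closest earlier work is statistical. Our laws move only when a confidence sequence [5, 7] shows that the move is an improvement. Mhammedi [9] used this idea to make the risk of a learning algorithm monotone with high probability, and monotonicity in expectation is studied in [10]. Our confidence sets come from the standard method of mixtures [11, 12], and the basic law is a dead-zone law in the sense of [13]. Iterated-logarithm lower bounds are known for sequential tests [6] and time-uniform error bounds [8]. They apply equally to least squares, so they do not measure the cost of monotonicity. The main contribution here is a pathwise lower bound that does, together with the laws that match it.

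**Notation and Definitions.** We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^{\rm T}Ax$, $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$. The constants $c,C$ and those in $O(\cdot)$ may depend on $\theta$, on the sample path and on fixed tuning parameters. We use standard facts of stochastic calculus from [14].

***Definition.*** A *block* is a nonempty set of coordinates of $\theta$. The projection onto them is denoted by $\Pi$.

## 2 Problem Statement

The regression of [1] is observed in white noise:
$$dY=\Omega(t)\Theta(\theta)\,dt+dW. \tag{1}$$
Here $W$ is a standard Brownian motion in $\mathbb R^n$, $\Omega(t)\in\mathbb R^{n\times p}$, and $\Theta:\mathbb R^q\to\mathbb R^p$ is known and continuous. The vector $\theta$ lies in a known compact box $D$ with nonempty interior.

The data $\mathcal F_t$ consist of $Y$ on $[0,t]$ and of exogenous signals that are independent of $W$ and whose law does not depend on $\theta$. The regressor is $\mathcal F_t$-predictable, so feedback is allowed. Introduce the extended signals
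$$Z_t=\int_0^t\Omega^{\rm T}dY,\qquad G_t=\int_0^t\Omega^{\rm T}\Omega\,dr,$$
and put $S_t=Z_t-G_t\Theta(\theta)=\int_0^t\Omega^{\rm T}dW$ and $\Delta(x)=\Theta(x)-\Theta(\theta)$.

We assume that the loop is well posed. That is, $G_t$ is finite, and for each $x\in D$ the law $\mathbf P_x$ of the data has on $\mathcal F_t$ the density
$$\mathcal L_t(x)=\exp\big(\Theta(x)^{\rm T}Z_t-\tfrac12\|\Theta(x)\|_{G_t}^2\big)$$
with respect to a law $\mathbf Q$ under which $Y$ is a Brownian motion. This holds, for example, if $\Omega$ is bounded.

An *estimator* is any adapted process $\hat\theta(t)\in\mathbb R^q$ whose paths are right-continuous with left limits, with a prescribed value $\hat\theta(0)\in D$. Put $\tilde\theta=\hat\theta-\theta$ and fix a partition of the coordinates into blocks. The estimator is *$\delta$-monotone* if, for every $\theta\in D$,
$$\mathbf P_\theta\big\{\|\Pi\tilde\theta(t)\|\text{ is non-increasing on }[0,\infty)\text{ for every block}\big\}\ge1-\delta. \tag{2}$$
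Singleton blocks give elementwise monotonicity, and a single block gives monotonicity of the norm.

We take $0<\delta<1$. With $\delta=0$ the estimator could not move when $\theta=\hat\theta(0)$. It would then never move for any $\theta$, because the laws are equivalent on each $\mathcal F_t$.

The goal is to achieve (2) with the smallest integral square error
$${\rm ISE}_\Pi(T)=\int_0^T\|\Pi\tilde\theta(t)\|^2dt.$$
The following condition is used only for the results on accuracy.

***Assumption 1.*** *The mapping $\Theta$ is $C^2$. For each $\theta\in D$ there is a deterministic matrix $R=R(\theta)$ such that $G_t/t\to R$ almost surely, $R\Delta(x)\ne0$ for $x\in D\setminus\{\theta\}$, and $J^{\rm T}RJ>0$, where $J=\nabla\Theta(\theta)$.*

The matrix $R$ may be singular, so the overparameterized vector $\Theta(\theta)$ need not be identifiable. We write
$$\Sigma=(J^{\rm T}RJ)^{-1},\qquad s^2=\lambda_{\min}(\Pi\Sigma\Pi^{\rm T}).$$

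## 3 Main Result

### 3.1 Existence of monotone estimators

For integers $j\ge0$ put
$$w_j=3(j+2)\ln^2(j+2),\qquad \rho_j^2=2\ln\frac{w_j\det(I+2^{-j}G_t)}{\delta}.$$
Note that $\sum_j1/w_j<1$. Let $C_t$ be the set of $x\in D$ such that
$$\|Z_t-G_t\Theta(x)\|_{(G_t+2^jI)^{-1}}\le\rho_j\quad\text{whenever }2^j\le1+\operatorname{tr}G_t. \tag{3}$$
If there is no such $x$, put $C_t=D$. Let $l_i(t)$ and $u_i(t)$ be the least and greatest values of $x_i$ on $C_t$. The basic estimation law is
$$\dot{\hat\theta}_i=-\gamma\big(\hat\theta_i-\operatorname{sat}_{[l_i,u_i]}(\hat\theta_i)\big),\qquad\gamma>0, \tag{4}$$
where $\operatorname{sat}$ returns the nearest point of the interval.

***Proposition 1.*** *With probability at least $1-\delta$, the true $\theta$ satisfies (3) for all $t$. Almost surely on $\{\operatorname{tr}G_t\to\infty\}$, it satisfies (3) for all large $t$. Whenever it does, every $x\in C_t$ and every $j$ occurring in (3) satisfy*
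$$\|\Delta(x)\|_H\le2\rho_j,\qquad \|\Delta(x)\|_H^2\le\rho_j^2+2\|S_t\|\,\|\Delta(x)\|, \tag{5}$$
*where $H=G_t(G_t+2^jI)^{-1}G_t$ and $G_t-2^jI\le H\le G_t$.*

*Proof.* Average the supermartingales $\exp(\eta^{\rm T}S_t-\frac12\|\eta\|^2_{G_t})$ over $\eta\sim N(0,2^{-j}I)$. This gives the nonnegative supermartingale
$$M_j=\det(I+2^{-j}G_t)^{-1/2}\exp\big(\tfrac12\|S_t\|^2_{(G_t+2^jI)^{-1}}\big),\qquad M_j(0)=1.$$
The $j$th inequality fails at $\theta$ exactly when $M_j>\delta^{-1}w_j\det(I+2^{-j}G_t)^{1/2}$. By the maximal inequality, the probability that this ever happens is at most $\delta/w_j$. This proves the first claim.

By the Borel–Cantelli lemma, only finitely many $j$ ever fail. Each $M_j$ is almost surely bounded, so these failures cease if $\operatorname{tr}G_t\to\infty$.

Finally, $Z_t-G_t\Theta(x)=S_t-G_t\Delta(x)$. The triangle inequality gives the first bound in (5), and expanding the square gives the second. The bounds on $H$ follow by diagonalizing $G_t$. ∎

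***Theorem 1.*** *For every regressor, the law (4) is elementwise $\delta$-monotone. It converges to $\theta$ almost surely on the event that, for every $\varepsilon>0$,*
$$\inf_{x\in D,\ \|x-\theta\|\ge\varepsilon}\ \frac{\|\Delta(x)\|^2_{G_t}}{\ln(2+\operatorname{tr}G_t)}\to\infty. \tag{6}$$

*Proof.* While $\theta_i\in[l_i,u_i]$, the estimate is at rest or moves towards $\theta_i$. Thus Proposition 1 gives (2). Moreover,
$$\dot{\tilde\theta}_i=-\gamma\tilde\theta_i+\gamma d_i,\qquad |d_i|\le\max\{|l_i-\theta_i|,|u_i-\theta_i|\}. \tag{7}$$
Condition (6) implies $\operatorname{tr}G_t\to\infty$. For large $t$, (5) with $j=0$ gives $\|\Delta(x)\|_{G_t}^2=O(\ln(2+\operatorname{tr}G_t))$ on $C_t$. Hence $C_t$ shrinks to $\theta$, and (7) gives convergence. ∎

Condition (6) is the nonlinear form of the Lai–Wei condition [15]. Section 4.2 shows that its logarithm cannot be removed in general. If the mechanism that generates the regressor is known, there is an exact criterion.

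***Theorem 2.*** *For a fixed regressor mechanism, the following are equivalent.*

*(i) Some estimator converges to $\theta$ in probability for every $\theta\in D$.*

*(ii) For every $\delta$ and every initial value, some elementwise $\delta$-monotone estimator with continuous paths converges almost surely for every $\theta\in D$.*

*If $\Omega$ is deterministic, both are equivalent to:*

*(iii) $\|\Theta(x)-\Theta(x')\|_{G_t}\to\infty$ for all distinct $x,x'\in D$.*

*Proof.* Clearly (ii) implies (i). Assume (i). Let $A,B\subset D$ be disjoint compact sets, and let $\mu,\nu$ be probability measures on them. The least sum of the two error probabilities in testing the mixtures at time $t$ is
$$\alpha_t(\mu,\nu)=\mathbf E_{\mathbf Q}\min\Big\{\int\mathcal L_t\,d\mu,\int\mathcal L_t\,d\nu\Big\}.$$
It is non-increasing in $t$, and it tends to zero by (i) and dominated convergence. It is weakly continuous in $(\mu,\nu)$ by Scheffé's lemma. Dini's theorem therefore gives $\sup_{\mu,\nu}\alpha_t\to0$.

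By Kraft's minimax theorem [16], this supremum equals the infimum over randomized tests $\varphi$ of $\sup_A\mathbf E_x\varphi+\sup_B\mathbf E_x(1-\varphi)$. Rounding $\varphi$ at most doubles the errors. Hence $A$ can be tested against $B$ with uniformly small errors.

For $k\ge1$, take a grid $(c_j)$ of step at most $2^{-k}$ on each edge of $D$. Test $\{x_i\le c_j\}$ against $\{x_i\ge c_{j+1}\}$ for all $i,j$. Choose $T_k\uparrow\infty$ so that at time $T_k$, for every $\theta$, the probability of rejecting some set that contains $\theta$ is at most $\delta2^{-k}$. If no such error occurs, the values of $x_i$ that are not rejected form an interval that contains $\theta_i$ and has length at most $2^{1-k}$.

Use the closures of these intervals in (4) on $[T_k,T_{k+1})$. Before $T_1$, or if an interval is empty, use the whole edge. Then (2) holds, and (7) with the Borel–Cantelli lemma gives convergence. This proves (ii).

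Now let $\Omega$ be deterministic. For point masses at $x,x'$, we have $\alpha_t=2\Phi(-\frac12\|\Theta(x)-\Theta(x')\|_{G_t})$, where $\Phi$ is the normal distribution function. So (i) implies (iii), as observed by Wu [17].

Conversely, assume (iii). Let $\mathcal N$ be the subspace of vectors with bounded $G_t$-norm, and take $a\perp\mathcal N$. The vectors $z_t=(G_t+I)^{-1}a$ have a limit $z$, because the matrices decrease. For $r\le t$ we have $\|z_t\|^2_{G_r}\le a^{\rm T}z_t\le\|a\|^2$. Thus $z\in\mathcal N$ and $a^{\rm T}z_t\to0$. Consequently,
$$\mathbf E_\theta\big(z_t^{\rm T}Z_t-a^{\rm T}\Theta(\theta)\big)^2\le(1+\|\Theta(\theta)\|^2)\,a^{\rm T}z_t\to0.$$
So the projection of $\Theta(\theta)$ onto $\mathcal N^\perp$ can be estimated consistently. By (iii), this projection is a continuous injective function of $\theta$ on the compact set $D$. Inverting it at a nearest point of its range gives (i). ∎

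### 3.2 Lower bounds

Assumption 1 is in force for the rest of Section 3. Fix $h\in(0,1]$ and put
$$t_k=e^{kh},\qquad X_t=t^{-1/2}\max_{r\le t}\|S_r\|.$$
Let $\bar\theta_t$ be a measurable maximizer of $\mathcal L_t$ on $D$, that is, a least-squares estimate. Let $\pi^t$ be the probability measure on $D$ with density proportional to $\mathcal L_t$.

***Lemma 1.*** *The following hold $\mathbf P_\theta$-almost surely.*

*(i) $X_t=O(\sqrt{\ln_2t})$, $\int_1^TX_t^4\,dt/t=O(\ln T)$, $\sum_{k\le N}X_{t_k}^4=O(N)$, and $\bar\theta_t-\theta=O(X_t/\sqrt t)$.*

*(ii) If $\theta$ is interior to $D$, then $\pi^t$ is within total variation distance $O(t^{-1/5})$ of $N(\theta+\Sigma_tJ^{\rm T}S_t,\Sigma_t)$, where $\Sigma_t=(J^{\rm T}G_tJ)^{-1}$.*

*(iii) If $\theta$ is interior to $D$, then*
$$\limsup_{t\to\infty}\frac{|\bar\theta_{t,i}-\theta_i|}{\sqrt{2\ln_2t/t}}=\sqrt{\Sigma_{ii}},\qquad\int_0^T(\bar\theta_{t,i}-\theta_i)^2dt\sim\Sigma_{ii}\ln T.$$

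*Proof.* (i) Each component of $S$ is a Brownian motion $B$ run with a clock that is eventually at most $Ct$. The first bound is the law of the iterated logarithm. The second is Birkhoff's theorem for the stationary process $e^{-2u}\max_{r\le e^u}B_r^4$. The third follows because $X_{t_k}\le e^{h/2}X_t$ on $[t_k,t_{k+1}]$.

By Assumption 1 and compactness, $\|\Delta(x)\|_R\ge c\|x-\theta\|$ on $D$. Hence, for large $t$,
$$\ln\frac{\mathcal L_t(x)}{\mathcal L_t(\theta)}=\Delta^{\rm T}S_t-\tfrac12\|\Delta\|_{G_t}^2\le C\|S_t\|\|x-\theta\|-ct\|x-\theta\|^2. \tag{8}$$
This gives the bound on $\bar\theta_t$.

(ii) On the ball $\|x-\theta\|\le r=t^{-2/5}$, the left side of (8) differs from
$$(x-\theta)^{\rm T}J^{\rm T}S_t-\tfrac12\|x-\theta\|^2_{\Sigma_t^{-1}} \tag{9}$$
by $O(\|S_t\|r^2+tr^3)=O(t^{-1/5})$. Outside the ball, both functions are at most $-ct\|x-\theta\|^2$. Their exponentials therefore have integral $O(e^{-ct^{1/5}})$ there, whereas the exponential of (9) has total integral at least $ct^{-q/2}$. Normalization gives (ii).

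(iii) The same comparison shows that $\bar\theta_t$ is within $o(t^{-1/2})$ of the maximizer of (9). So $\bar\theta_{t,i}-\theta_i=M_t/t+o((1+X_t)/\sqrt t)$, where the martingale $M=(\Sigma J^{\rm T}S)_i$ has $\langle M\rangle_t\sim\Sigma_{ii}t$. The law of the iterated logarithm gives the first claim.

Itô's formula for $M_t^2/t$ gives
$$\int_1^T\frac{M_t^2}{t^2}dt=\int_1^T\frac{d\langle M\rangle_t}{t}+2\int_1^T\frac{M_t}{t}\,dM_t+O(\ln_2T).$$
The first term on the right is asymptotic to $\Sigma_{ii}\ln T$. The second has quadratic variation $O(\ln T\ln_2T)$, so it is $o(\ln T)$. ∎

Now let $\theta$ be uniformly distributed on $D$, and let $\mathbf P$ be the joint law of $\theta$ and the data. Then $\pi_k:=\pi^{t_k}$ is the conditional law of $\theta$ given $\mathcal F_{t_k}$. The next lemma converts these conditional probabilities into statements about one sample path.

***Lemma 2.*** *Let $A_k\subset\mathbb R^q$ be closed convex sets determined by $\mathcal F_{t_k}$. The following hold $\mathbf P$-almost surely.*

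*(i) If $\pi_k(A_k)\le k^{-\alpha}$ always holds, where $0\le\alpha<1$, then along $N=2^m$*
$$\sum_{k\le N}\big(\mathbf 1\{\theta\in A_k\}-\pi_k(A_k)\big)=O(N^{(1-\alpha)/2}\ln^2N).$$

*(ii) If the sets decrease, then on the event $\{\theta\in\bigcap_kA_k\}$*
$$\sum_{k\le N}\pi_k(A_k^c)=O(\ln^3N).$$

*Proof.* Put $k^+=k+\lceil8h^{-1}\ln k\rceil$. We first show that
$$\sum_k\big|\mathbf 1\{\theta\in A_k\}-\pi_{k^+}(A_k)\big|<\infty. \tag{10}$$
The $r$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $C_qr$. This follows by applying the Gaussian surface area bound of [18] to its parallel sets.

Let $B_k$ be the neighborhood of $\partial A_k$ of width $k^{-2}t_k^{-1/2}$. By Lemma 1(ii), $\pi_k(B_k)\le k^{-3/2}$ for large $k$. The event $\{\theta\in B_k,\ \pi_k(B_k)\le k^{-3/2}\}$ has probability at most $k^{-3/2}$. Hence $\theta\notin B_k$ for large $k$.

The ball about $\theta$ of radius $k^2t_{k^+}^{-1/2}\le k^{-2}t_k^{-1/2}$ then lies entirely inside or entirely outside $A_k$. By Lemma 1, the $\pi_{k^+}$-masses of the complements of these balls are summable. This proves (10).

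(i) The variables $\xi_k=\pi_{k^+}(A_k)-\pi_k(A_k)$ satisfy $\mathbf E(\xi_k\mid\mathcal F_{t_k})=0$ and $\mathbf E\xi_k^2\le k^{-\alpha}$. In particular, $\xi_k$ and $\xi_{k'}$ are orthogonal when $k'\ge k^+$. Therefore $\mathbf E(\sum_{k\le N}\xi_k)^2=O(N^{1-\alpha}\ln N)$. Chebyshev's inequality, the Borel–Cantelli lemma and (10) give (i).

(ii) Write
$$\pi_{k^+}(A_{k^+}^c)=\pi_{k^+}(A_k^c)+\pi_{k^+}(A_k\setminus A_{k^+}).$$
The first terms on the right are summable on the given event, by (10). The sum of the second terms over $k\le N$ has expectation $\sum_{k\le N}\mathbf P\{\theta\in A_k\setminus A_{k^+}\}$. This is $O(\ln N)$, because $\theta$ leaves a decreasing sequence of sets at most once. By Markov's inequality along $N=2^m$, that sum is almost surely $O(\ln^3N)$. Finally, $k\mapsto k^+$ omits only $O(\ln N)$ integers up to $N$. ∎

***Theorem 3.*** *Let Assumption 1 hold, and consider any estimator and any block. For Lebesgue-almost every $\theta\in D$, the following hold $\mathbf P_\theta$-almost surely on the event that $\|\Pi\tilde\theta(t)\|$ is non-increasing from some time on.*

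*(a) If the estimator has continuous paths, then*
$$\liminf_{T\to\infty}\frac{{\rm ISE}_\Pi(T)}{\ln T\ln_2T}\ge2s^2.$$

*(b) In all cases,*
$$\liminf_{T\to\infty}\frac{{\rm ISE}_\Pi(T)}{\ln T\ln_2T/\ln_3T}\ge8s^2.$$

*(c) If the block is $\{i\}$, then*
$$\limsup_{t\to\infty}\frac{|\tilde\theta_i(t)|}{\sqrt{2\ln_2t/t}}\ge2\sqrt{\Sigma_{ii}}.$$

*Proof.* By Fubini's theorem it suffices to work under $\mathbf P$. Fix $k_0$, and put $K_k=\mathbb R^q$ for $k\le k_0$. For $k>k_0$ let
$$K_k=\{x:\ \|\Pi(\hat\theta(t)-x)\|\text{ is non-increasing on }[t_{k_0},t_k]\}.$$
These sets decrease, are determined by the data, and are intersections of closed half-spaces. The event in the theorem is the union over $k_0$ of the events $\{\theta\in\bigcap_kK_k\}$. We work on one of them. Write
$$a_k=\Pi\hat\theta(t_k),\qquad e_k=\sqrt{t_k}\,\|a_k-\Pi\theta\|.$$
Fix $\varepsilon\in(0,1/4)$. All auxiliary parameters are taken rational, so only countably many null sets are discarded.

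*Step 1: $K_k$ is usually large.* Call $k$ *safe* if $K_k$ contains the ellipsoid
$$\sqrt{t_k}\,\|x-\theta\|_{\Sigma^{-1}}\le(1-2\varepsilon)\sqrt{2\ln k}.$$
If $k$ is unsafe, then $K_k^c$ contains a half-space that meets this ellipsoid. Suppose also that $k$ is large and $X_{t_k}\le c\sqrt{\ln k}$, with $c$ small enough. Then the half-space comes within $(1-\varepsilon)\sqrt{2\ln k}$ standard deviations of the center of the Gaussian law in Lemma 1(ii). It follows that $\pi_k(K_k^c)\ge k^{\varepsilon-1}$.

By Lemma 2(ii), this happens for $O(N^{1-\varepsilon}\ln^3N)$ indices $k\le N$. By Lemma 1(i), the bound on $X_{t_k}$ fails for $O(N/\ln^2N)$ indices. Thus only $O(N/\ln^2N)$ indices $k\le N$ are unsafe.

Put $b=(1-3\varepsilon)s\sqrt{2\ln N}$. For large $N$ and safe $k\in(\varepsilon N,N]$, the set $\Pi K_k$ contains the ball of radius $b/\sqrt{t_k}$ about $\Pi\theta$.

*Step 2: the error is rarely very small.* Apply Lemma 2(i), with $\alpha=0$, to the sets $\{x:\sqrt{t_k}\|a_k-\Pi x\|\le\eta\}$. By Lemma 1(ii), their $\pi_k$-mass is eventually at most $\eta/s$. Choose $0<\eta<\varepsilon s/2$ and pass from powers of two to all $N$. For large $N$ we obtain
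$$\#\{k\le N:e_k\le\eta\}\le\varepsilon N. \tag{11}$$

*Step 3: proof of (a).* Monotonicity gives
$${\rm ISE}_\Pi(t_N)\ge(1-e^{-h})\sum_{k_0<k\le N}e_k^2. \tag{12}$$
If $\Pi\hat\theta$ is constant after $t_{k_0}$, its error is nonzero by (11), and the claim is immediate.

Otherwise, for large $N$, every safe $k\in(\varepsilon N,N]$ has $e_k\ge b$. Indeed, if $e_k<b$, the continuous path visits a point $a'\ne a_k$ of the ball from Step 1 during $[t_{k_0},t_k]$. Its distance to $a'$ then increases from zero, which contradicts $a'\in\Pi K_k$.

Hence (12) is at least $(1-e^{-h})(1-\varepsilon-o(1))Nb^2$. Since $Nh=\ln t_N$ and $\ln N\sim\ln_2t_N$, letting $\varepsilon,h\to0$ proves (a).

*Step 4: proof of (b).* Let $k\in(\varepsilon N,N]$ be safe, with $a_k\ne a_{k-1}$. Put $y=\sqrt{t_k}(a_{k-1}-\Pi\theta)$ and $y'=\sqrt{t_k}(a_k-\Pi\theta)$. By Step 1, $\|y'-x\|\le\|y-x\|$ at $x=b(y-y')/\|y-y'\|$. Therefore $\|y\|^2-\|y'\|^2\ge2b\|y-y'\|$, and so
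$$e^{h/2}e_{k-1}+e_k\ge2b. \tag{13}$$

We need only consider $N$ for which ${\rm ISE}_\Pi(t_N)\le8s^2\ln t_N\ln_2t_N/\ln_3t_N$. By (12), only $o(N)$ indices then have $e_k\ge\varepsilon b$. Together with (11), this shows that at least $(1-3\varepsilon)N$ indices in $(\varepsilon N,N]$ are safe and satisfy $\eta<e_k<\varepsilon b$.

A *run* is a maximal string of consecutive safe indices in $(\varepsilon N,N]$ with $e_k<\varepsilon b$. By (13), $a_k$ is constant on a run, so $e_k$ grows by the factor $e^{h/2}$ at each step. A run thus contains at most
$$1+2h^{-1}\ln(\varepsilon b/\eta)\sim h^{-1}\ln_2N$$
indices with $e_k>\eta$. There are therefore at least $(1-3\varepsilon-o(1))Nh/\ln_2N$ runs.

Discard the first run and the $O(N/\ln^2N)$ runs that directly follow an unsafe index. If a remaining run starts at $k$, then $e_{k-1}\ge\varepsilon b>e_k$. So the estimate has moved, and (13) gives $e_{k-1}\ge(2-\varepsilon)e^{-h/2}b$. Let $k'$ be the last index of the preceding run. By monotonicity,
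$$\int_{t_{k'}}^{t_{k-1}}\|\Pi\tilde\theta\|^2dt\ge e_{k-1}^2-e_{k'}^2\ge\big((2-\varepsilon)^2e^{-h}-\varepsilon^2\big)b^2.$$
These intervals are disjoint. Multiplying by the number of runs and letting $\varepsilon,h\to0$ gives the constant $8s^2$.

*Step 5: proof of (c).* We may assume $e_k=O(\sqrt{\ln k})$. A string of indices up to $N$ on which $a_k$ is constant then contains $O(\ln_2N)$ indices with $e_k>\eta$. By (11), we have $a_k\ne a_{k-1}$ for at least $cN/\ln_2N$ indices $k\le N$.

Fix $\alpha\in(0,1)$. Mark such an index if $k>k_0$ and $\pi_k(K_k^c)\le k^{-\alpha}$. By Lemma 2(ii), only $O(N^\alpha\ln^3N)$ of them are unmarked.

For marked $k$ with $a_k>a_{k-1}$, let $A_k=\{x_i\ge c_k\}$, with $c_k$ chosen so that $\pi_k(A_k)=k^{-\alpha}$. If $a_k<a_{k-1}$, use the corresponding left half-space. For all other $k$ put $A_k=\emptyset$. Then $\sum_{k\le N}\pi_k(A_k)\ge cN^{1-\alpha}/\ln_2N$, so Lemma 2(i) shows that $\theta\in A_k$ infinitely often.

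Consider such a $k$, say with $a_k>a_{k-1}$. The half-space $\{x_i\le a_{k-1}\}$ lies in $K_k^c$. So $a_{k-1}$ is at or below the lower $k^{-\alpha}$-quantile of $x_i$ under $\pi_k$, while $\theta_i$ is at or above the upper one. By Lemma 1(ii),
$$|\tilde\theta_i(t_{k-1})|\ge(2-o(1))\sqrt{2\alpha\Sigma_{ii}\ln k/t_k}.$$
Letting $\alpha\to1$ and $h\to0$ proves (c). ∎

An exceptional set of parameters is unavoidable, since a constant estimator is exact at one point. Theorem 3 also shows that the usual accuracy ${\rm ISE}=O(\ln T)$ excludes monotonicity. For almost every $\theta$, each error component of such an estimator almost surely increases at arbitrarily late times.

### 3.3 Laws that attain the bounds

***Theorem 4.*** *Let Assumption 1 hold. The following statements hold almost surely for every $\theta\in D$.*

*(a) The law (4) satisfies, for every $i$,*
$$\limsup_{T\to\infty}\frac{\int_0^T\tilde\theta_i^2dt}{\ln T\ln_2T}\le2\Sigma_{ii},\qquad\limsup_{t\to\infty}\frac{|\tilde\theta_i(t)|}{\sqrt{2\ln_2t/t}}\le2\sqrt{\Sigma_{ii}}.$$

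*(b) For every partition into blocks and every $\varepsilon_0>0$, there are two $\delta$-monotone estimators, one continuous and one with jumps, that satisfy for each block, respectively,*
$$\limsup_{T\to\infty}\frac{{\rm ISE}_\Pi(T)}{\ln T\ln_2T}\le(2+\varepsilon_0)s^2,\qquad\limsup_{T\to\infty}\frac{{\rm ISE}_\Pi(T)}{\ln T\ln_2T/\ln_3T}\le(8+\varepsilon_0)s^2.$$
*They use the data only through $Z_t$ and $G_t$, and they do not require $R$.*

*Proof.* In (5), choose $j$ with $t/\ln_2t\le2^j<2t/\ln_2t$. Then $H/t\to R$ and $\rho_j\sim\sqrt{2\ln_2t}$. By the first bound in (5), $C_t$ shrinks to $\theta$. Hence $\|\Delta(x)\|_H=(1+o(1))\sqrt t\,\|x-\theta\|_{\Sigma^{-1}}$ uniformly on $C_t$. The second bound gives $\|\Delta(x)\|_H\le\rho_j+CX_t$. Thus, for $x\in C_t$,
$$\sqrt t\,\|x-\theta\|_{\Sigma^{-1}}\le(1+o(1))\min\big\{2\sqrt{2\ln_2t},\ \sqrt{2\ln_2t}+CX_t\big\}. \tag{14}$$

*Proof of (a).* We have $|x_i-\theta_i|\le\sqrt{\Sigma_{ii}}\,\|x-\theta\|_{\Sigma^{-1}}$, so (14) bounds the input of the filter (7). The impulse response of this filter is $\gamma e^{-\gamma t}$. Hence the first bound in (14) passes to its output, and its $L_2$ gain is one. The integral estimate follows from the second bound in (14) and $\int_1^TX_t^2dt/t=O(\ln T)$.

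*Preparation for (b).* Treat each block separately, with small $\varepsilon,h>0$. The estimate keeps its initial value until $t_3$. At $t_k$, $k\ge3$, put
$$m_k=\Pi\bar\theta_{t_k},\qquad\hat\Sigma_k=\Pi(\hat J^{\rm T}G_{t_k}\hat J+I)^{-1}\Pi^{\rm T},\qquad\hat J=\nabla\Theta(\bar\theta_{t_k}).$$
Maintain a unit vector $v_k$. Keep its previous value unless $\|v_{k-1}\|^2_{\hat\Sigma_k}>(1+\varepsilon)^2\lambda_{\min}(\hat\Sigma_k)$. In that case, replace it by an eigenvector for the smallest eigenvalue.

Since $t_k\hat\Sigma_k\to\Pi\Sigma\Pi^{\rm T}$, the vector is eventually a constant $v$, and $s_v:=\|\Pi^{\rm T}v\|_\Sigma\le(1+\varepsilon)s$. Both laws deliberately place their error along this best-measured direction.

Put $\beta_k=\sqrt{2\ln k}$, $g_k=\ln_2k$ and $e(t)=\sqrt t\,\|\Pi\tilde\theta(t)\|$. Call $k$ *quiet* if $X_{t_k}\le\sqrt{g_k}$. By Lemma 1(i), only $O(N/g_N^2)$ indices $k\le N$ are not quiet.

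When analyzing step $k$, we place the origin at $\Pi\theta$ and use $t_k^{-1/2}$ as the unit of length. For large $k$, the set $\Pi C_{t_k}$ contains the origin, and both this set and $m_k$ lie within $O(\beta_k)$ of it. For quiet $k$ and any unit vector $u=v+o(1)$, Lemma 1(i) and (14) give
$$m_k=o(g_k),\qquad u^{\rm T}x\le(1+o(1))s_v\beta_k\quad(x\in\Pi C_{t_k}). \tag{15}$$

*The law with jumps.* At $t_k$, replace the current value $a$ by
$$c_k=m_k+t_k^{-1/2}g_kv_k$$
if $\|c_k-x\|\le\|a-x\|$ for all $x\in\Pi C_{t_k}$. Otherwise keep $a$. This law is $\delta$-monotone by Proposition 1.

In the scaled coordinates, the jump is accepted if $\|a\|\ge\|c_k\|+2\max\|x\|$. So $e(t)=O(\beta_k)$ on $[t_k,t_{k+1})$.

Split the time up to $t_N$ into cycles between accepted jumps. The contribution of a cycle to the ISE is the increase of $e^2$ over it, which is $O(\beta_N^2)$. Hence the cycles that contain a non-quiet index, together with any fixed number of initial cycles, contribute $O(N\beta_N^2/g_N^2)$. This is negligible.

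Every other cycle starts with $e\le2g_N$, and its error has direction $v+o(1)$. At each sampling time inside it, (15) gives
$$\|a-x\|^2-\|c_k-x\|^2\ge\|a\|\big(\|a\|-(2+o(1))s_v\beta_k\big)-O(g_k\beta_k).$$
So a jump is accepted once $\|a\|>(2+\varepsilon)s_v\beta_k$. The cycle therefore ends with $e\le E:=(2+\varepsilon)e^{h/2}s_v\beta_N$.

If $e^2$ rises from $y_0$ to $y_1$ over a cycle, then $\ln t$ rises by $\ln(y_1/y_0)$. The logarithmic mean $(y_1-y_0)/\ln(y_1/y_0)$ increases in both arguments. So the cost per unit of $\ln t$ is at most $E^2/\ln(E^2/(4g_N^2))\sim E^2/g_N$. Summing over the cycles yields
$${\rm ISE}_\Pi(T)\le(1+o(1))\,2(2+\varepsilon)^2e^hs_v^2\,\frac{\ln T\ln_2T}{\ln_3T}.$$

*The continuous law.* For a singleton block use (4). For a larger block, take the target $c_k=m_k+r_kv_k$, where
$$r_k=\max\Big\{(1+\varepsilon)\beta_k\|v_k\|_{\hat\Sigma_k},\ \max_{x\in\Pi C_{t_k}}v_k^{\rm T}(x-m_k)\Big\}.$$
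Call a path *admissible* if its distance to every point of $\Pi C_{t_k}$ is non-increasing. Consider two paths from the current value $a$ to $c_k$:

1. The straight segment.
2. A planar logarithmic spiral about $m_k$, whose velocity makes an angle of $45^\circ$ with the direction to $m_k$. It is followed through an angle of at most $\pi$ to the ray $m_k+\mathbb R_+v_k$, and the path then continues along this ray to $c_k$.

During $[t_k,t_{k+1}]$, traverse the first of these paths that is admissible. If neither is, wait. This law is again $\delta$-monotone.

In the scaled coordinates, the second path is admissible when $\|a\|\ge C\beta_k$ with $C$ large enough. Indeed, the spiral stays at distance at least $e^{-\pi}\|a-m_k\|$ from $m_k$. This exceeds both $r_k$ and $2\max\|x-m_k\|$, so the spiral approaches every $x$. The final segment is admissible by the definition of $r_k$. Hence again $e(t)=O(\beta_k)$ on $[t_k,t_{k+1}]$.

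For large quiet $k$, (15) gives $c_k=(1+\varepsilon)s_v\beta_k(v+o(1))$. Suppose that $k-1$ and $k$ are both quiet and that the previous target was reached. Then $a-c_k$ has direction $u=v+o(1)$, and (15) gives $u^{\rm T}x\le u^{\rm T}c_k$ on $\Pi C_{t_k}$. So the straight segment is admissible.

Thus only $o(N)$ waiting periods begin before $t_N$. Each of them, together with the step that ends it, costs $O(\beta_N^2)$. So does each of the $o(N)$ steps that start from a non-quiet target. Every other step with large $k$ starts from a quiet target and costs at most
$$(e^h-1)e^h(1+\varepsilon+o(1))^2s_v^2\beta_N^2.$$
Sum over the $N=h^{-1}\ln t_N$ steps. For both laws, taking $\varepsilon$ and $h$ small enough completes the proof. ∎

The sum of $s^2$ over singleton blocks is $\operatorname{tr}\Sigma$, and for a single block $s^2=\lambda_{\min}(\Sigma)$. Theorems 3 and 4 therefore give the table in Section 1.

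## 4 Examples

### 4.1 Academic example

Consider the first example of [1], now with noise:
$$\Omega(t)=\begin{bmatrix}e^{-t}&\sin t&1\end{bmatrix},\qquad\Theta(\theta)=\operatorname{col}\{\theta_1\theta_2+\theta_1^2,\ \theta_1+\theta_2,\ \cos\theta_1\}.$$
The regressor is finitely exciting, but $R=\operatorname{diag}\{0,1/2,1\}$ is singular.

The points $(1,2)$ and $(-1,4)$ differ only in $\Theta_1$, whose regressor has finite energy. By Theorem 2, no consistent estimator exists on a box that contains both.

If $0<\theta_1<\pi$ throughout $D$, then Assumption 1 holds, with
$$\Sigma=\begin{bmatrix}a&-a\\-a&a+2\end{bmatrix},\qquad a=\frac1{\sin^2\theta_1}.$$
At $\theta=(1,2)$ we have $\operatorname{tr}\Sigma\approx4.82$ and $\lambda_{\min}(\Sigma)\approx0.68$. Elementwise monotonicity is thus asymptotically about seven times as expensive as monotonicity of the norm.

### 4.2 A feedback that freezes monotone estimators

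Lai and Wei [15] showed that least squares can fail when $\lambda_{\min}(G_t)$ has order $\ln\lambda_{\max}(G_t)$; see [20] for related lower bounds. Bayesian arguments nevertheless give consistency for almost every parameter [19]. For a monotone estimator, an ambiguity at a single parameter value blocks convergence on a large set.

***Theorem 5.*** *Let $\Theta(\theta)=\theta\in\mathbb R^2$ and $n=1$, and let $\hat\theta(0)=0$ be interior to $D$. Let $\nu=N(\mu_0,V_0)$, with $\mu_0\ne0$ and $V_0>0$. There is a feedback regressor with $\|\Omega(t)\|=1$ that has the following properties.*

*(i) For almost every $\theta\in\mathbb R^2$, almost surely, $\lambda_{\min}(G_t)\sim\|\theta\|^{-2}\ln t$, and recursive least squares initialized with $(\mu_0,V_0)$ converges to $\theta$.*

*(ii) Every $\delta$-monotone estimator, for any partition, satisfies*
$$\int\mathbf P_\theta\{\hat\theta(t)=0\text{ for all }t\}\,\nu(d\theta)\ge1-\delta.$$

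*Proof.* Let $\omega=\Omega^{\rm T}$ be $\mu/\|\mu\|$ rotated through $90^\circ$, where
$$d\mu=V\omega\,dY,\qquad V^{-1}=V_0^{-1}+G_t,\qquad\mu(0)=\mu_0.$$
Since $\omega^{\rm T}\mu=0$, we have $V^{-1}\mu=V_0^{-1}\mu_0+Z_t$. So $\mu$ is the recursive least-squares estimate. Itô's formula gives
$$\|\mu\|^2_{V^{-1}}=\|\mu_0\|^2_{V_0^{-1}}+\ln\det(V_0V^{-1}). \tag{16}$$
Thus $\mu$ stays away from zero on bounded time intervals. The diffusion coefficient is bounded, so the feedback is defined for all time.

By Gaussian integration, (16) means that $\int\mathcal L_t\,d\nu=1=\mathcal L_t(0)$. Hence $\int\mathbf P_\theta\,\nu(d\theta)=\mathbf P_0$. Under $\mathbf P_0$, a monotone error that starts at zero stays there. This proves (ii).

Now draw $\theta$ from $\nu$. Its conditional law is $N(\mu,V)$, so $\|\theta-\mu\|^2_{V^{-1}}$ has the $\chi^2_2$ distribution. At $t=e^k$ this quantity is almost surely $O(\ln k)$. Since $\operatorname{tr}G_t=t$, we have $ct\le\det V^{-1}\le Ct^2$ for large $t$. By (16), $\|\theta\|^2_{G_t}\sim\ln\det V^{-1}$ along these times.

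In particular, $\|\theta\|^2_{G_t}=O(\ln t)$, which improves the bound on the determinant to $O(t\ln t)$. Therefore $\|\theta\|^2_{G_t}\sim\ln t$, first along $e^k$ and then, by monotonicity, for all $t$.

In an orthonormal basis whose first vector is parallel to $\theta$, we thus have $G_{11}\sim\|\theta\|^{-2}\ln t$ and $G_{22}\sim t$. Split the integral for $G_{12}$ at $t^{1-\varepsilon}$ and apply the Cauchy–Schwarz inequality. This gives $G_{12}^2\le(\varepsilon+o(1))\|\theta\|^{-2}t\ln t$ for every $\varepsilon>0$, and the asymptotics of $\lambda_{\min}(G_t)$ follow. Finally, $V\to0$, so the martingale $\mu$ converges to $\theta$. ∎

The measure $\nu$ can be concentrated arbitrarily near zero. Hence no condition $\lambda_{\min}(G_t)\ge K\ln\lambda_{\max}(G_t)$ with a fixed $K$ guarantees monotone convergence under feedback. For linear regressions, Theorem 1 guarantees it as soon as this ratio tends to infinity together with $\lambda_{\min}(G_t)$.

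## 5 Conclusion

Under white noise of known intensity and on a known parameter box, elementwise monotonicity can be achieved with high probability whenever consistent estimation is possible. Under Assumption 1, its cost has been determined to leading order for continuous and discontinuous estimators. In both classes, the integral square error exceeds that required by norm monotonicity by the factor $\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$.

The monotonicity guarantees hold from the initial instant. The accuracy statements are asymptotic, and iterated logarithms grow slowly, so the advantage of jumps need not be visible on practical horizons. For nonlinear $\Theta$, the laws also require optimization over the generally nonconvex sets $C_t$, and their computational cost is not addressed here.
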